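# A Short Analysis of Primal-Dual Adaptive Subgradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prakhya, Wang, and Yurtsever proved that Primal-Dual AdaGrad and Primal-Dual AcceleGrad solve constrained convex problems at the rate $\widetilde{\mathcal O}(T^{-1/2})$, and at the rates $\mathcal O(T^{-1})$ and $\mathcal O(T^{-2})$, respectively, when the dual objective is smooth. We give one short, self-contained proof of all these guarantees. The idea is to measure each gradient step with the affine minorant produced by the *next* oracle call, so that a single proposition serves both methods. The proof also strengthens the accelerated theorem: its nonsmooth rate becomes $\mathcal O(T^{-1/2})$, with no logarithm, and two of its hypotheses are relaxed or removed.

## 1. Introduction

This note concerns the constrained convex program
$$
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax-b\in\mathcal K. \tag{P}
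$$
The data are compact convex sets $\mathcal X\subseteq\mathbb R^p$ and $\mathcal K\subseteq\mathbb R^n$, a proper closed convex function $f$, a matrix $A\in\mathbb R^{n\times p}$, and a vector $b\in\mathbb R^n$. Prakhya, Wang, and Yurtsever [11] solve (P) by running AdaGrad or AcceleGrad on the dual and averaging the primal points returned by the dual oracle. Their two theorems show that both methods adapt to the smoothness of the dual objective $g$.

The two theorems are proved separately in [11]. Each has its own primal recovery argument and its own smooth analysis, which splits the run at the last iteration with a large step-size. The accelerated theorem also needs a long coupling lemma and a further estimate for the nonsmooth case. We therefore ask:

> *Is there one elementary estimate behind both methods and both regimes?*

There is. The oracle call at $\lambda_t$ produces an affine minorant $\ell_t$ of $g$, and both methods then take a gradient step from $\lambda_t$ to a point $\hat\lambda_{t+1}$. The effect of this step is usually measured by $g(\hat\lambda_{t+1})-g(\lambda_t)$. We use instead
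$$
\ell_{t+1}(\hat\lambda_{t+1})-g(\lambda_t),
$$
and call the weighted sum of these quantities the *cost* of the run. For AdaGrad the cost telescopes. For AcceleGrad the weighted primal-dual gap is at most the cost plus the usual regret. The cost involves only subgradients that enter the step-size accumulator, so the accumulator bounds it without any regularity assumption. Smoothness is used once, for both methods together.

**Related works.** AdaGrad is due to Duchi et al. [3]. AcceleGrad is due to Levy et al. [6], who built on linear coupling [1]. The shortest analysis of an AcceleGrad-type method in both regimes that we know is Cutkosky's [2], and we follow his separation of the regret from the effect of the gradient steps. His bounds concern the objective value only, and they lose $\log T$ in the smooth case and $\sqrt{\log T}$ in the nonsmooth case. The AcceleGrad# preprint [16, Appendix A] finishes its smooth analysis by letting a negative square root of the accumulator absorb its logarithm. Our Proposition 7(b) is this same device, and related inequalities appear in Li and Orabona [7]. Ward et al. [12] bounded the AdaGrad accumulator by summing the descent inequality, and Liu et al. [8] gave explicit smooth convex rates on unbounded domains.

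Primal recovery from averaged minorants is classical [9, 10, 14], and Lemma 6 is a version of it. Lemma 5 collects standard estimates from online learning [3, 6, 15]. Consecutive query points are compared directly in the analysis of the optimized gradient method [5] and in the one-gradient conversion of Yan et al. [13]. Universal rates without logarithms are known for other algorithms [4, 13]. What we have not found in earlier work is the common cost for the two methods, its telescoping bound in Proposition 7(a), and the resulting logarithm-free nonsmooth rate for AcceleGrad.

## 2. Algorithms and Main Results

We keep the setting and the algorithms of [11]. In minimization form, the dual of (P) is
$$
\min_{\lambda\in\mathbb R^n}\ g(\lambda):=\max_{x\in\mathcal X,\ r\in\mathcal K}\big\{\langle\lambda,\,b+r-Ax\rangle-f(x)\big\}. \tag{D}
$$
As in [11], the standing assumptions are that (P) is feasible with finite value $f_\star$, that $g$ has a minimizer $\lambda_\star$, and that $g_\star:=g(\lambda_\star)=-f_\star$.

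An *oracle call* at $\lambda_t$ returns any maximizer $(x_t,r_t)$ in (D), together with the subgradient $v_t=b+r_t-Ax_t\in\partial g(\lambda_t)$. Norms are Euclidean, and $\mathbb B$ is the closed unit ball. If $g$ is $G$-Lipschitz, then $\|v_t\|\le G$. If $g$ is differentiable and $L$-smooth, with $L>0$, then
$$
g(\lambda_t+d)\le g(\lambda_t)+\langle v_t,d\rangle+\tfrac L2\|d\|^2\quad\text{for all }d.
$$
These are the only consequences of regularity that we use.

**Definition 1.** The *error* of a primal output $\bar x_T\in\mathcal X$ and a dual output $\mu_T$ is
$$
\mathcal E_T=\max\big\{\,g(\mu_T)-g_\star,\ \ |f(\bar x_T)-f_\star|,\ \ \operatorname{dist}(A\bar x_T-b,\mathcal K)\,\big\}.
$$

### 2.1. Primal-Dual AdaGrad

> **Algorithm 1** (from [11]). *Input:* $\lambda_0\in\mathbb R^n$ and $\eta,\delta>0$.
>
> For $t=0,\dots,T-1$:
> 1. Call the oracle at $\lambda_t$ and set $\eta_t=\eta\big(\delta+\sum_{i\le t}\|v_i\|^2\big)^{-1/2}$.
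> 2. Set $\lambda_{t+1}=\lambda_t-\eta_tv_t$.
>
> *Output:* $\mu_T=W_T^{-1}\sum_{t<T}\eta_t\lambda_t$ and $\bar x_T=W_T^{-1}\sum_{t<T}\eta_tx_t$, where $W_T=\sum_{t<T}\eta_t$.

**Theorem 2 (Primal-Dual AdaGrad).** *The output of Algorithm 1 satisfies*
$$
\mathcal E_T=\mathcal O\Big(\frac{\log(T+1)}{\sqrt T}\Big)\ \text{ if } g \text{ is } G\text{-Lipschitz},\qquad
\mathcal E_T=\mathcal O\Big(\frac1T\Big)\ \text{ if } g \text{ is } L\text{-smooth}.
$$

This contains Theorem 2 of [11].

### 2.2. Primal-Dual AcceleGrad

> **Algorithm 2** (from [11]). *Input:* a compact convex set $\mathcal D\subseteq\mathbb R^n$, a point $\lambda_0\in\mathcal D$, and $\eta,\delta>0$.
>
> Start from $\tilde\lambda_0=\hat\lambda_0=\lambda_0$ and $\alpha_{-1}=0$. For $t=0,\dots,T-1$:
> 1. Set $\alpha_t=\frac12\big(1+\sqrt{1+4\alpha_{t-1}^2}\big)$ and $\lambda_t=\alpha_t^{-1}\tilde\lambda_t+(1-\alpha_t^{-1})\hat\lambda_t$.
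> 2. Call the oracle at $\lambda_t$ and set $\eta_t=\eta\big(\delta+\sum_{i\le t}\alpha_i^2\|v_i\|^2\big)^{-1/2}$.
> 3. Set $\tilde\lambda_{t+1}=\operatorname{proj}_{\mathcal D}(\tilde\lambda_t-\alpha_t\eta_tv_t)$ and $\hat\lambda_{t+1}=\lambda_t-\eta_tv_t$.
>
> *Output:* $\mu_T=\hat\lambda_T$ and $\bar x_T=W_T^{-1}\sum_{t<T}\alpha_tx_t$, where $W_T=\sum_{t<T}\alpha_t$.

**Theorem 3 (Primal-Dual AcceleGrad).** *Let $\mathcal D$ have diameter $D$ and contain $\lambda_\star+\rho\mathbb B$ for some $\rho>0$. The output of Algorithm 2 satisfies*
$$
\mathcal E_T=\mathcal O\Big(\frac1{\sqrt T}\Big)\ \text{ if } g \text{ is } G\text{-Lipschitz},\qquad
\mathcal E_T=\mathcal O\Big(\frac1{T^2}\Big)\ \text{ if } g \text{ is } L\text{-smooth and } \eta>D.
$$

This contains Theorem 3 of [11], which also assumes $0\in\mathcal D$, has a logarithm in the first rate, and requires $\eta>\sqrt2D$ for the second. Appendix A proves both theorems with explicit constants and relies on no cited result.

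The experiments in [11] omit the projection. The same inequalities cover that variant, as we show in Appendix B. This extension is not needed for the two theorems.

**Proposition 4 (No localization).** *In Algorithm 2, let $\eta>0$ be arbitrary, and let $\mathcal D$ be any closed convex set containing $\lambda_0$ and $\lambda_\star+\rho\mathbb B$, for instance $\mathbb R^n$. If $g$ is $G$-Lipschitz, then $\mathcal E_T=\mathcal O(\log(T+1)/\sqrt T)$. If $g$ is $L$-smooth, then $\sup_T T^2\mathcal E_T<\infty$.*

## 3. Comparison with Earlier Proofs

The table shows what replaces each step of the earlier arguments.

| Step | Earlier treatment | This note |
|---|---|---|
| Primal recovery | One proposition per method, one of which solves a quadratic inequality [11] | One sum of three nonnegative terms |
| Coupling | Optimality condition of the projection, an auxiliary point, and a model maximization [11]; a convexity inequality [2] | The identity (8) |
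| Nonsmooth AcceleGrad | A bound on $g(\hat\lambda_{t+1})-g(\lambda_t)$, Cauchy–Schwarz over all iterations, and the logarithmic sum, losing $\sqrt{\log T}$ [2, 11] | A telescoping sum, with no loss |
| Smooth AcceleGrad | Splitting the run [6, 11]; losing $\log T$ [2]; absorbing the logarithm [16] | Absorbing the logarithm, in Proposition 7(b) |
| Smooth AdaGrad | Bounding gradients by function values, splitting the run, and feeding the result back into the accumulator [8, 11] | Proposition 7(b) again, since the cost telescopes |

In the fourth row we claim no advantage over [16]. The saving is that this one estimate now settles the fifth row as well.

## 4. Conclusion

The guarantees of [11] follow from two bounds on one quantity, the cost of the gradient steps as measured by the next minorant. The resulting proof treats both methods together and gives the accelerated method the optimal order in both regimes. One question it leaves open is how the smooth-case constant in Proposition 4 depends on $\|\lambda_0-\lambda_\star\|/\eta$.

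## References

[1] Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.

[2] A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. *ICML*, 2019. arXiv:1903.00974.

[3] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

[4] A. Kavis, K. Y. Levy, F. Bach, and V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.

[5] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159, 2016.

[6] K. Y. Levy, A. Yurtsever, and V. Cevher. Online adaptive methods, universality and acceleration. *NeurIPS*, 2018. arXiv:1809.02864.

[7] X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

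[8] Z. Liu, T. D. Nguyen, A. Ene, and H. L. Nguyen. On the convergence of AdaGrad(Norm) on $\mathbb R^d$: Beyond convexity, non-asymptotic rate and acceleration. *ICLR*, 2023. arXiv:2209.14827.

[9] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

[10] Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120, 2009.

[11] K. Prakhya, Z. Wang, and A. Yurtsever. Primal-dual adaptive subgradient methods. arXiv:2610.28300, 2026.

[12] R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 21, 2020.

[13] Y.-H. Yan, P. Zhao, and Z.-H. Zhou. Optimistic online-to-batch conversions for accelerated convergence and universality. *NeurIPS*, 2025. arXiv:2511.06597.

[14] A. Yurtsever, Q. Tran-Dinh, and V. Cevher. A universal primal-dual convex optimization framework. *NeurIPS*, 2015.

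[15] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[16] *AcceleGrad#: Adaptive geometry-aware acceleration.* Preprint, arXiv:2612.45328.

## Appendix A. Supplementary Analysis

Fix $T\ge1$. Unmarked sums run over $0\le t\le T-1$. The iterations of Algorithm 1 are those of Algorithm 2 with $\alpha_t\equiv1$ and $\mathcal D=\mathbb R^n$, in which case $\tilde\lambda_t=\hat\lambda_t=\lambda_t$. With this reading, Section A.1 applies to both methods.

For the analysis only, append one oracle call at $\lambda_T:=\hat\lambda_T$, with weight $\alpha_T:=\alpha_{T-1}$. Then $\alpha_0\le\dots\le\alpha_T$. Put $s_{-1}=\sigma:=\sqrt\delta$ and, for $0\le t\le T$,
$$
a_t=\alpha_t\|v_t\|,\qquad s_t=\sqrt{s_{t-1}^2+a_t^2},\qquad \ell_t(u)=\langle v_t,u\rangle-f(x_t).
$$
Thus $\eta_t=\eta/s_t$, and by (D),
$$
\ell_t\le g,\qquad \ell_t(\lambda_t)=g(\lambda_t). \tag{1}
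$$
Finally, write $s=s_{T-1}$, $Q=\sum\eta_ta_t^2$, and $V=\sum\eta_t^2a_t^2$.

### A.1. Proofs of Preliminary Results

**Lemma 5 (Standard estimates).** *We have*
$$
\eta(s-\sigma)\le Q\le2\eta s,\qquad V\le2\eta^2\log(s/\sigma). \tag{2}
$$
*For $u\in\mathcal D$ and $t<T$, the distances $R_t=\|\tilde\lambda_t-u\|$ satisfy*
$$
2\eta_t\alpha_t\big(\ell_t(\tilde\lambda_t)-\ell_t(u)\big)\le R_t^2-R_{t+1}^2+\eta_t^2a_t^2. \tag{3}
$$

*Proof.* From $a_t^2=s_t^2-s_{t-1}^2$ and $1-x\le-\log x$ we get
$$
s_t-s_{t-1}\le \frac{a_t^2}{s_t}\le2(s_t-s_{t-1}),\qquad \frac{a_t^2}{s_t^2}\le2\log\frac{s_t}{s_{t-1}}.
$$
Summing gives (2). Projection is nonexpansive, so $R_{t+1}^2\le\|\tilde\lambda_t-u-\alpha_t\eta_tv_t\|^2$. Expanding the square gives (3). ∎

Let $w_t$ be the averaging weights: $\eta_t$ in Algorithm 1 and $\alpha_t$ in Algorithm 2. Put $\bar r=W_T^{-1}\sum w_tr_t\in\mathcal K$ and $\bar v=W_T^{-1}\sum w_tv_t=b+\bar r-A\bar x_T$. Convexity of $f$ gives
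$$
\operatorname{Gap}(u):=g(\mu_T)+f(\bar x_T)-\langle\bar v,u\rangle\ \le\ g(\mu_T)-\frac1{W_T}\sum w_t\ell_t(u). \tag{4}
$$

**Lemma 6 (Primal-dual recovery).** *If $\operatorname{Gap}\le\epsilon$ on $\lambda_\star+\rho\mathbb B$, where $\rho>0$, then*
$$
g(\mu_T)-g_\star\le\epsilon,\qquad \operatorname{dist}(A\bar x_T-b,\mathcal K)\le\frac\epsilon\rho,\qquad |f(\bar x_T)-f_\star|\le\Big(1+\frac{\|\lambda_\star\|}{\rho}\Big)\epsilon.
$$

*Proof.* Since $f_\star=-g_\star$, the maximum of $\operatorname{Gap}$ over the ball equals
$$
\big[g(\mu_T)-g_\star\big]+\big[f(\bar x_T)-f_\star-\langle\bar v,\lambda_\star\rangle\big]+\rho\|\bar v\|.
$$
The middle term is nonnegative because $(\bar x_T,\bar r)$ is a candidate in the maximum defining $g(\lambda_\star)$. The other two are also nonnegative, so all three lie in $[0,\epsilon]$. The claims follow, since $\operatorname{dist}(A\bar x_T-b,\mathcal K)\le\|\bar v\|$. ∎

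Both theorems rest on the next result. Define the *cost*
$$
C=\sum\alpha_t^2\big(\ell_{t+1}(\hat\lambda_{t+1})-g(\lambda_t)\big). \tag{5}
$$

**Proposition 7 (Cost of the gradient steps).**

*(a) Without any regularity assumption, $C\le2\eta s_T$.*

*(b) If $g$ is $L$-smooth and $0<\theta<1$, then*
$$
C+(1-\theta)Q\le M_\theta:=L\eta^2\log\Big(1+\frac{L\eta}{\theta\sigma}\Big).
$$

*Proof.* (a) We have $\hat\lambda_{t+1}=\lambda_t-\eta_tv_t$, $\ell_{t+1}(\lambda_t)\le g(\lambda_t)$, and $\alpha_t\le\alpha_{t+1}$. Hence term $t$ of (5) is at most
$$
-\alpha_t^2\eta_t\langle v_{t+1},v_t\rangle\le\eta\,\frac{a_ta_{t+1}}{s_t}.
$$
The plane vectors $(s_{t-1},a_t)$ and $(s_t,a_{t+1})$ have lengths $s_t$ and $s_{t+1}$. By Cauchy–Schwarz,
$$
s_{t-1}s_t+a_ta_{t+1}\le s_ts_{t+1}.
$$
So term $t$ is at most $\eta(s_{t+1}-s_{t-1})$, and these bounds telescope to at most $2\eta s_T$.

(b) By $\ell_{t+1}\le g$ and smoothness, term $t$ is at most $-\eta_ta_t^2+\frac L2\eta_t^2a_t^2$. Summing and using (2) gives
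$$
C+(1-\theta)Q\le\tfrac L2V-\theta Q\le L\eta^2\log(s/\sigma)-\theta\eta(s-\sigma).
$$
Put $\kappa=L\eta/\theta$. The right side equals $M_\theta+L\eta^2\big(\log\frac{s}{\sigma+\kappa}-\frac{s-\sigma}{\kappa}\big)$. The expression in parentheses is nonpositive, because $\log x\le x-1$ and $s\ge\sigma$. ∎

### A.2. Analysis of Primal-Dual AdaGrad

**Proof of Theorem 2.** Here $\alpha_t=1$ and $\ell_t(\tilde\lambda_t)=g(\lambda_t)$. Summing (3) gives
$$
2\sum\eta_t\big(g(\lambda_t)-\ell_t(u)\big)\le\|\lambda_0-u\|^2+V\qquad(u\in\mathbb R^n).
$$
By (4), convexity of $g$, (2), and $W_T\ge\eta T/s$,
$$
\operatorname{Gap}(u)\le\frac{s}{2\eta T}\Big(\|\lambda_0-u\|^2+2\eta^2\log\frac s\sigma\Big). \tag{6}
$$
By Lemma 6, with any fixed $\rho>0$, it remains to bound $s$.

If $g$ is $G$-Lipschitz, then $s\le\sqrt{\delta+G^2T}$, which gives the first rate.

Suppose $g$ is $L$-smooth. Since $\hat\lambda_{t+1}=\lambda_{t+1}$, the cost telescopes by (1), so $C=g(\lambda_T)-g(\lambda_0)\ge g_\star-g(\lambda_0)$. Then (2) and Proposition 7(b) with $\theta=\frac12$ give
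$$
\eta(s-\sigma)\le Q\le2\big(M_{1/2}+g(\lambda_0)-g_\star\big). \tag{7}
$$
Thus $s$ is bounded independently of $T$, which gives the second rate. ∎

### A.3. Analysis of Primal-Dual AcceleGrad

For $t<T$, the weights satisfy $\alpha_t^2=\alpha_t+\alpha_{t-1}^2$ and $\alpha_t\ge\alpha_{t-1}+\frac12$, with $\alpha_0=1$. Hence $W_T=\alpha_{T-1}^2\ge(T+1)^2/4$.

**Proof of Theorem 3.** Step 1 of Algorithm 2 reads $\alpha_t^2\lambda_t=\alpha_t\tilde\lambda_t+\alpha_{t-1}^2\hat\lambda_t$. Since $\ell_t$ is affine, (1) gives
$$
\alpha_t\ell_t(\tilde\lambda_t)=\alpha_t^2g(\lambda_t)-\alpha_{t-1}^2\ell_t(\hat\lambda_t)\qquad(t<T). \tag{8}
$$
Sum this, using $\alpha_{-1}=0$ and $\ell_T(\hat\lambda_T)=g(\mu_T)$, to obtain
$$
\sum\alpha_t\ell_t(\tilde\lambda_t)=W_T\,g(\mu_T)-C.
$$

Let $u\in\mathcal D$. Since $R_t\le D$ and $s_t$ is nondecreasing,
$$
\sum s_t(R_t^2-R_{t+1}^2)\le s_0R_0^2+\sum_{t=1}^{T-1}(s_t-s_{t-1})R_t^2\le D^2s.
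$$
Now divide (3) by $2\eta_t$ and sum. With (4) and the last two displays, this gives
$$
W_T\operatorname{Gap}(u)\le C+\sum\alpha_t\big(\ell_t(\tilde\lambda_t)-\ell_t(u)\big)\le C+\frac Q2+\frac{D^2s}{2\eta}. \tag{9}
$$

Suppose $g$ is $G$-Lipschitz. By Proposition 7(a) and (2), the right side of (9) is at most $\big(3\eta+\frac{D^2}{2\eta}\big)s_T$. Since $\alpha_t^2\le W_T$ for all $t\le T$, we have $s_T\le\sigma+G\sqrt{(T+1)W_T}$. Therefore
$$
\operatorname{Gap}(u)\le\Big(3\eta+\frac{D^2}{2\eta}\Big)\Big(\frac{4\sigma}{(T+1)^2}+\frac{2G}{\sqrt{T+1}}\Big). \tag{10}
$$

Suppose $g$ is $L$-smooth and $\eta>D$, and put $\theta=\frac12(1-D^2/\eta^2)$. Since $s\le\sigma+Q/\eta$ by (2), the right side of (9) is at most $C+(1-\theta)Q+\frac{D^2\sigma}{2\eta}$. By Proposition 7(b),
$$
\operatorname{Gap}(u)\le\frac4{(T+1)^2}\Big(M_\theta+\frac{D^2\sigma}{2\eta}\Big). \tag{11}
$$
Both (10) and (11) hold on $\lambda_\star+\rho\mathbb B\subseteq\mathcal D$, so Lemma 6 gives the two rates. ∎

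*Remark on constants.* For $\eta\ge\sqrt2D$, the last factor in (11) is at most $L\eta^2\log(1+4L\eta/\sqrt\delta)+\eta\sqrt\delta/4$, which has the same order as the constant in [11]. Also, $f(\bar x_T)-f_\star\le\operatorname{Gap}(0)$ always holds. So if $0\in\mathcal D$, the one-sided residual bounded in [11] satisfies (10) and (11) without the factor $1+\|\lambda_\star\|/\rho$.

## Appendix B. Removing the Localization Set

**Proof of Proposition 4.** Inequalities (9) and (10) use $D$ only as an upper bound on $\|\tilde\lambda_t-u\|$ for $t<T$. We first find a substitute for it.

Add a constant to $f$ so that $g_\star=0$, which does not change the iterates. Then $g\ge0$ and $\ell_t(\lambda_\star)\le0$. Put $d_t=\eta_ta_t$ and $R_t=\|\tilde\lambda_t-\lambda_\star\|$. By (3) and (8),
$$
2\eta_t\big(\alpha_t^2g(\lambda_t)-\alpha_{t-1}^2\ell_t(\hat\lambda_t)\big)\le R_t^2-R_{t+1}^2+d_t^2. \tag{12}
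$$
Since $\eta_t$ is nonincreasing, summation by parts gives
$$
\sum_{t=0}^{k-1}\eta_t(U_t-U_{t-1})\ge0\qquad\text{whenever all }U_t\ge0\text{ and }U_{-1}=0. \tag{13}
$$

Take $U_t=\alpha_t^2g(\lambda_t)$ and $d_{-1}=0$. The first estimate in the proof of Proposition 7(a) says that $\alpha_{t-1}^2\ell_t(\hat\lambda_t)\le U_{t-1}+d_{t-1}a_t$. Insert this in (12), sum, and apply (13). For $k\le T$ we obtain
$$
R_k^2\le R_0^2+\sum_{t<k}\big(d_t^2+2d_{t-1}d_t\big)\le R_0^2+3V.
$$
Hence, for $u\in\lambda_\star+\rho\mathbb B$, we may replace $D$ in (9) and (10) by
$$
D_T=\rho+\sqrt{R_0^2+6\eta^2\log(s/\sigma)}.
$$

If $g$ is $G$-Lipschitz, then $\alpha_t\le t+1$ gives $s^2\le\delta+G^2T^3$. Thus $D_T^2=\mathcal O(\log(T+1))$, and the first claim follows from (10) and Lemma 6.

Suppose $g$ is $L$-smooth. By (9) and Proposition 7(b),
$$
W_T\operatorname{Gap}(u)\le M_{1/2}+\frac{D_T^2s}{2\eta},
$$
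so it suffices to show that $s$ stays bounded as $T\to\infty$. (Liu et al. [8] obtain an asymptotic rate of this kind for the objective value of a closely related unprojected scheme.)

Take $U_t=\alpha_t^2g(\hat\lambda_{t+1})$. Smoothness gives $\alpha_t^2g(\lambda_t)\ge U_t+\eta_ta_t^2-\frac L2d_t^2$, and (1) gives $\alpha_{t-1}^2\ell_t(\hat\lambda_t)\le U_{t-1}$. By (12) and (13),
$$
\sum_{t<T}(1-L\eta_t)\,d_t^2\le R_0^2\qquad\text{for every }T.
$$
Suppose that $s_t\to\infty$ along the infinite run. Then $\eta_t\to0$, so $\sum_{t\ge0}d_t^2<\infty$. The factors $1-d_t^2/\eta^2=s_{t-1}^2/s_t^2$ are positive, so their partial products $\delta/s_t^2$ converge to a positive limit. This contradicts $s_t\to\infty$. Hence $s$ is bounded, and Lemma 6 gives the second claim. ∎
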